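\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,amsfonts}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\cH{\mathcal{H}}
\def\cD{\mathcal{D}}
\def\trace{\operatorname{tr}}
\def\ran{\operatorname{ran}}
\def\proj{\operatorname{proj}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Uniform Capacity Bounds for ISI Channels with One-bit Output: Nearly One Bit from Any Half of the Band}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real Inter-Symbol Interference (ISI) channels with absolutely summable taps, an average input power constraint and a 1-bit output are considered. Let $w$ be the fraction of the band on which the signal-to-noise ratio exceeds one. The capacity is shown to equal the binary entropy of $\min(w,1/2)$, up to $\epsilon$ bits in rate and a factor $\kappa(\epsilon)$ in power. The factor is the same for all channels, whatever their length, their nulls and the arrangement of their passbands. Its existence is proved by compactness, and no value is obtained. The result holds both for Gaussian noise and for the noiseless threshold model of Ganti, Thangaraj and Mondal. In particular, a power inversely proportional to the median gain suffices for $1-\epsilon$ bits per sample, while zero-forcing depends on the harmonic mean. The exact high-power limit of the capacity follows for every pattern of stopbands.
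\end{abstract}

\section{Introduction}
A receiver that keeps only the sign of each sample is attractive at very high sampling rates. Such a receiver cannot undo Inter-Symbol Interference (ISI) by linear filtering, and it cannot separate subcarriers. So water-filling, which gives the unquantized capacity from the distribution of the channel gain over frequency, does not apply.

The 1-bit channel without ISI was solved in \cite{Singh}. For ISI channels, Ganti, Thangaraj and Mondal \cite{GTM} replaced the noise by the requirement that every output sample be at least $\delta$ in magnitude. They expressed the capacity of this approximate model through a Gibbs distribution, with one quadratic program for each output sequence. They solved these programs for diagonally-dominant channels, where zero-forcing is optimal, and left open more general channels and the error of the approximation. For a channel matrix with $N$ real outputs and rank $wN$, Mo and Heath \cite{MoHeath} placed the infinite-SNR capacity per output between $w$ and $\Psi(w)+o(1)$, where
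\begin{equation}
\Psi(w)=H_2\big(\min(w,1/2)\big)
\end{equation}
and $H_2$ is the binary entropy function. The upper value is Cover's count of orthants \cite{Cover}, and is attained by matrices in general position. There the power tends to infinity before $N$ does, so no information rate at finite power follows. For low-pass signals occupying a fraction $1/n$ of the band, Shamai \cite{Shamai} achieved $\frac1n\log_2(n+1)$ bits per sample without noise. Noisy low-pass channels are studied in \cite{Bender}, and low-SNR expansions in \cite{Mezghani}.

In the solved case of \cite{GTM}, the power needed for one bit is $\delta^2$ divided by the harmonic mean of the gain. A single null makes this expression infinite. In this work, we ask which statistic of the gain determines the required power for a general channel, and whether the positions of the weak frequencies matter. We show that, up to $\epsilon$ bits and a power factor depending only on $\epsilon$, the capacity is $\Psi(w)$, where $w$ is the fraction of the band received above the threshold or noise level. So the relevant statistics are the quantiles of the gain, and the weaker half of the band can be ignored wherever it lies. The same formula holds for the approximate and the noisy model, which bounds the error of the approximation uniformly over channels. To our knowledge, earlier bounds at finite power do not match in this sense.

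The achievable scheme does not invert the channel. It forces a Gaussian signal to vanish on a random set of times, and encodes that set in the signs. The scheme is an existence proof: we obtain neither an efficient encoder nor a numerical value for the power factor.

Section \ref{sec:model} gives the two models. Section \ref{sec:capacity} states the main theorem and proves the upper bounds, and Section \ref{sec:scheme} gives the scheme. A lemma on random submatrices used by the scheme is proved in Section \ref{sec:sub}. Examples and remarks are in Sections \ref{sec:examples} and \ref{sec:remarks}.

\section{System Model}
\label{sec:model}
The channel $h=\{h_k\}$ is real, fixed and known at both ends, and $\sum_k|h_k|<\infty$. This includes all finite-tap channels. Its transform $f(\lambda)=\sum_kh_ke^{ik\lambda}$ is continuous, and we call $|f(\lambda)|^2$ the gain. As in \cite{GTM}, convolution is circular. The input $X\in\R^N$ satisfies $\E\|X\|^2\le NP$, and $Y=M_hX$, where $M_h$ is the circulant matrix whose first column is $h$ wrapped modulo $N$. The singular values of $M_h$ are $|f(2\pi k/N)|$. The quantizer $Q$ acts on each coordinate, with $Q(x)=1$ for $x\ge0$ and $Q(x)=-1$ otherwise.

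In the approximate model, the input must produce $|Y_n|\ge\delta$ for all $n$, and the output is $S=Q(Y)$. In the noisy model there is no such constraint, and the output is $Q(Y+Z)$ with $Z\sim\mathcal N(0,\sigma^2I)$ independent of $X$. The capacities in bits are
\begin{equation}
C_\delta(P)=\lim_{N\to\infty}\sup_X\frac{H(S)}{N},\qquad
\tilde C_\sigma(P)=\lim_{N\to\infty}\sup_X\frac{I(X;Q(Y+Z))}{N}.
\end{equation}
The supremum is zero if no input is admissible. We do not need the limits to exist, since all lower bounds are proved for the lower limit and all upper bounds for the upper limit.

For a set $E$ of frequencies, $|E|$ is its Lebesgue measure divided by $2\pi$. The distribution of the gain is described by
\begin{equation}
W_h(t)=\big|\{\lambda:|f(\lambda)|^2\ge t\}\big|.
\end{equation}

\noindent{\em The strong band}: Since $|f|$ is even and continuous, for each $t>0$ there is a finite union of arcs $E=-E$ with
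\begin{equation}
\{|f|^2\ge t\}\subseteq E\subseteq\{|f|^2\ge t/2\}.
\label{eq:band}
\end{equation}
Let $\Pi$ be the orthogonal projection of $\R^N$ onto the frequencies $2\pi k/N$ that lie in $E$. It is circulant, and $\Pi_{nn}=\operatorname{rank}(\Pi)/N\to|E|$. Every $y\in\ran\Pi$ equals $M_hx$ for some $x$ with $\|x\|^2\le2\|y\|^2/t$. Also, $\|(I-\Pi)M_hx\|^2\le t\|x\|^2$ for every $x$.

\section{Approximate Capacity}
\label{sec:capacity}
\subsection{Capacity from the distribution of the gain}
\begin{theorem}
\label{thm:main}
For every $\epsilon\in(0,1)$ there is a finite $\kappa=\kappa(\epsilon)$ such that, for every real absolutely summable $h$ and all $P,\delta>0$,
\begin{equation}
\Psi\Big(W_h\Big(\frac{\kappa\delta^2}{P}\Big)\Big)-\epsilon\ \le\ C_\delta(P)\ \le\ \Psi\Big(W_h\Big(\frac{\delta^2}{\kappa P}\Big)\Big)+\epsilon .
\label{eq:main}
\end{equation}
The same bounds hold for $\tilde C_\sigma(P)$, with $\sigma>0$ in place of $\delta$.
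\end{theorem}

For $0<w\le1/2$, let $g_h(w)=\max\{t\ge0:W_h(t)\ge w\}$. Thus $g_h(1/2)$ is the median gain.

\begin{corollary}
\label{cor}
For $h$, $\epsilon$ and $\kappa$ as in Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item If $Pg_h(w)\ge\kappa\delta^2$, then $C_\delta(P)\ge H_2(w)-\epsilon$. If $Pg_h(w)<\delta^2/\kappa$, then $C_\delta(P)\le H_2(w)+\epsilon$. In particular, if the median gain is positive, the power $\kappa\delta^2/g_h(1/2)$ suffices for $1-\epsilon$ bits.
\item Both $C_\delta(P)$ and $\tilde C_\sigma(P)$ tend to $\Psi(|\{f\ne0\}|)$ as $P\to\infty$.
\item With $\delta=\sigma$, we have $C_\delta(P/\kappa^2)-2\epsilon\le\tilde C_\sigma(P)\le C_\delta(\kappa^2P)+2\epsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts 1 and 3 are substitutions in \eqref{eq:main}. For part 2, let $P\to\infty$ and then $\epsilon\to0$.
\end{proof}

The median in part 1 cannot be replaced by $g_h(w)$ for a fixed $w<1/2$. A channel with $w<|\{f\ne0\}|<1/2$ has $g_h(w)>0$, but its capacity stays away from 1 by part 2.

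Each of the four bounds in Theorem \ref{thm:main} becomes weaker as $\kappa$ grows, so we may prove them with different constants.

\subsection{Upper bounds}
We use two standard facts. First, if random vectors $U,V\in\{-1,1\}^N$ differ in at most $pN$ places on average, with $p\le1/2$, then
\begin{equation}
H(U|V)\le NH_2(p).
\label{eq:fano}
\end{equation}
Second, let $m=\operatorname{rank}\Pi$. For each fixed $z\in\R^N$,
\begin{equation}
\#\{Q(v+z):v\in\ran\Pi\}\le\sum_{k\le m}\binom Nk\le2^{N\Psi(m/N)}.
\label{eq:count}
\end{equation}
To see this, note that any $m+1$ coordinates support a nonzero vector $c\perp\ran\Pi$. As $c^T(v+z)$ does not depend on $v$, the sign patterns of $c$ and $-c$ cannot both occur on the support of $c$. Sauer's lemma \cite{Sauer} then gives \eqref{eq:count}.

For the approximate model, take $t=2\delta^2/(\kappa P)$ in \eqref{eq:band}. Then $|E|\le W_h(\delta^2/(\kappa P))$, and $Y'=(I-\Pi)Y$ satisfies $\E\|Y'\|^2\le2N\delta^2/\kappa$. The sequences $S$ and $Q(\Pi Y)$ can differ only where $|Y_n'|\ge\delta$, which happens in at most $2N/\kappa$ places on average. Hence, for $\kappa\ge4$,
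\[
H(S)\le N\Psi(m/N)+NH_2(2/\kappa).
\]

For the noisy model, take $t=2\sigma^2/(\kappa P)$. Given $X$, the sequences $Q(Y+Z)$ and $Q(\Pi Y+Z)$ differ at $n$ with probability at most $|Y_n'|/(\sqrt{2\pi}\sigma)$. The average of this bound over $X$ and $n$ is at most $1/\sqrt{\pi\kappa}$. Since $X$ and $Z$ are independent,
\[
I(X;Q(Y+Z))\le H(Q(Y+Z)\,|\,Z)\le N\Psi(m/N)+NH_2(1/\sqrt{\pi\kappa}).
\]
Choose $\kappa$ so that both $H_2$ terms are at most $\epsilon$, and let $N\to\infty$. This proves the upper bounds.

\section{Achievable Scheme}
\label{sec:scheme}
A Bernoulli($q$) set contains each index independently with probability $q$. We write $\Pi_{AA}$ for the principal submatrix of $\Pi$ on a set $A$. Apart from cyclic symmetry, the scheme uses one property of $\Pi$, which is proved in Section \ref{sec:sub}.

\begin{lemma}
\label{lem:sub}
There is a function $\omega$, with $\omega(\eta)\to0$ as $\eta\downarrow0$, such that the following holds. Let $E=-E$ be any finite union of arcs, let $q\in(0,1)$ satisfy $q\le|E|$, and let $A\subseteq\{0,\dots,N-1\}$ be Bernoulli($q$). Then, for every $\eta>0$, the quantity
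\[
\gamma_N(\eta)=\frac1N\,\E\trace\big[\eta(\Pi_{AA}+\eta I)^{-1}\big]
\]
satisfies $\limsup_{N\to\infty}\gamma_N(\eta)\le\omega(\eta)$.
\end{lemma}

\subsection{The information sequence}
Let $K=\Pi+\eta I$, and let $\xi\sim\mathcal N(0,K)$ be independent of $A$. Define $\mu\in\R^N$ by $\mu_A=(K_{AA})^{-1}\xi_A$ and $\mu=0$ outside $A$. Put
\begin{equation}
r=\xi-K\mu,\qquad B=Q(r-\mu).
\label{eq:B}
\end{equation}
Given $A$, the vector $r$ is the error in estimating $\xi$ from $\xi_A$. So $r$ vanishes on $A$, and it is a centered Gaussian vector with covariance at most $K$. The information sequence $B$ records the sign of $r$ outside $A$ and the sign of $-\mu$ on $A$. The next proof is the uniqueness argument for linear complementarity problems, which goes back to \cite{STW}.

\begin{lemma}
\label{lem:entropy}
$H(B)\ge NH_2(q)$.
\end{lemma}
\begin{proof}
For almost every $\xi$, the support of $\mu$ is exactly $A$, for each of the $2^N$ sets $A$. Fix such a $\xi$, and suppose that $A$ and $A'$ give the same $B$, through $(\mu,r)$ and $(\mu',r')$. We have $K(\mu-\mu')=r'-r$ and $\mu^Tr=\mu'^Tr'=0$. Therefore
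\[
(\mu-\mu')^TK(\mu-\mu')=\mu^Tr'+\mu'^Tr\le0,
\]
because $B_n\mu_n,B_n\mu_n'\le0$ and $B_nr_n,B_nr_n'\ge0$ for all $n$. As $K$ is positive definite, $\mu=\mu'$ and $A=A'$. So $A$ is a function of $(B,\xi)$, and $H(B)\ge H(B|\xi)\ge H(A|\xi)=NH_2(q)$.
\end{proof}

\subsection{Setting the signs on $A$}
The signal $r$ has the required signs outside $A$ but is zero on $A$. We correct it by interpolating $B$ on $A$. Since $B$ depends on $A$, it may be aligned with the weak eigenvectors of $\Pi_{AA}$. We therefore need a statement for every sign sequence, which we get by vertex rounding in the manner of \cite{BF}.

\begin{lemma}
\label{lem:interp}
Let $\beta,\eta_1\in(0,1)$ and $b\in\{-1,1\}^N$. Let $A$ be any set of indices, and let $\nu$ be the number of eigenvalues of $\Pi_{AA}$ below $\eta_1$. There is $u\in\ran\Pi$ with $\|u\|^2\le N/(\beta\eta_1)$ such that $u_n=b_n$ for all but at most $\nu+1+\beta N$ indices $n\in A$.
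\end{lemma}
\begin{proof}
Let $\mathcal L\subseteq\R^A$ be the span of the corresponding $\nu$ eigenvectors. The polytope
\[
\{e\in\R^A:\ 0\le b_ne_n\le1/\beta\text{ for all }n\in A,\quad b_A^Te=\#A,\quad b_A-e\perp\mathcal L\}
\]
contains $b_A$, so it has a vertex $e$. There are $\nu+1$ equality constraints, so at most $\nu+1$ of the numbers $b_ne_n$ lie strictly between their bounds. At most $\beta N$ of them equal $1/\beta$. Hence $e$ has at most $\nu+1+\beta N$ nonzero entries. Also, $\|b_A-e\|^2=\|e\|^2-\#A\le N/\beta$.

Solve $\Pi_{AA}c=b_A-e$ with $c\perp\mathcal L$, extend $c$ by zeros, and set $u=\Pi c$. Then $u_A=b_A-e$, and $\|u\|^2=c^T\Pi_{AA}c\le\|b_A-e\|^2/\eta_1$.
\end{proof}

\subsection{Meeting the threshold}
The approximate model requires a margin at every sample. This is supplied by Bang's argument for the plank problem \cite{Bang}.

\begin{lemma}
\label{lem:bang}
For every $y^0\in\ran\Pi$ and $c>0$, there is $y\in\ran\Pi$ with $\|y-y^0\|^2\le c^2N$ and $|y_n|\ge c\,\Pi_{nn}$ for all $n$.
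\end{lemma}
\begin{proof}
Choose $\theta\in\{-1,1\}^N$ to maximize the norm of $y=y^0+c\Pi\theta$. Reversing $\theta_n$ changes $\|y\|^2$ by $-4c\theta_ny_n+4c^2\Pi_{nn}$, and this cannot be positive.
\end{proof}

\subsection{Rate and power}
We now prove the lower bounds in Theorem \ref{thm:main}. Choose $\beta\in(0,1/12)$, $\eta_1\in(0,1)$, $\Lambda$ and $\eta\in(0,1)$, in this order, so that
\begin{equation}
H_2(6\beta)\le\frac\epsilon2,\qquad\omega(\eta_1)<\frac\beta3,\qquad\Lambda=\frac1{\beta\sqrt{\eta_1}},\qquad\omega(\eta)<\frac{\beta^4}{(3\Lambda+2)^2}.
\label{eq:param}
\end{equation}
Put $\rho=\sqrt{2\beta/\eta}+3/\sqrt{\beta\eta_1}+1$ and $\kappa=8\rho^2/\beta^3$. All of these numbers depend only on $\epsilon$.

Take $t=\kappa\delta^2/P$ in \eqref{eq:band}, so that $|E|\ge W_h(t)$. If $W_h(t)<\beta$, the lower bound is negative and there is nothing to prove. Otherwise let $q=\min(|E|,1/2)\ge\beta$, and let $N$ be large. Construct $r$ and $B$ by \eqref{eq:B}, and $u$ by Lemma \ref{lem:interp} with $b=B$. Set
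\[
Y^0=\sqrt{\beta/\eta}\;\Pi r+3u,
\]
and obtain $Y^1$ from $Y^0$ by Lemma \ref{lem:bang} with $c=\sqrt\beta$. Call an index $n$ bad if one of the following five events occurs.
\begin{enumerate}
\item $n\in A$ and $u_n\ne B_n$. Since $\E\nu\le2N\gamma_N(\eta_1)\le2\beta N/3$, there are at most $2\beta N$ such indices on average.
\item $|u_n|>\Lambda$. There are at most $\|u\|^2/\Lambda^2\le\beta N$ such indices.
\item $|Y^1_n-Y^0_n|>1$. There are at most $\beta N$ such indices.
\item $\sqrt{\beta/\eta}\,|(r-\Pi r)_n|>1$. The covariance of $r-\Pi r$ is at most $(I-\Pi)K(I-\Pi)=\eta(I-\Pi)$. So there are at most $\beta N$ such indices on average.
\item $n\notin A$ and $\sqrt{\beta/\eta}\,|r_n|\le3\Lambda+2$.
\end{enumerate}
To bound the last event, let $v_n$ be the conditional variance of $\xi_n$ given $\xi_{A\setminus\{n\}}$. It is a function of $A\setminus\{n\}$, so it is independent of the event $n\in A$. When $n\in A$, the $n$th diagonal entry of $(K_{AA})^{-1}$ is $1/v_n$. By cyclic symmetry, $q\,\E[\eta/v_n]=\gamma_N(\eta)$. When $n\notin A$, the variable $r_n$ is $\mathcal N(0,v_n)$ given $A$. Bounding the Gaussian density by its maximum, the fifth event has probability at most
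\[
\frac{3\Lambda+2}{\sqrt\beta}\,\E\sqrt{\eta/v_n}\ \le\ \frac{3\Lambda+2}{\beta}\sqrt{\gamma_N(\eta)}\ \le\ \beta .
\]
So there are at most $6\beta N$ bad indices on average.

If $n$ is not bad, then $|Y^1_n-\sqrt{\beta/\eta}\,r_n-3u_n|\le2$. For $n\in A$, we have $r_n=0$ and $u_n=B_n$, so $B_nY^1_n\ge1$. For $n\notin A$, the term in $r_n$ exceeds $3|u_n|+2$ in magnitude and has sign $B_n$. In both cases $Q(Y_n^1)=B_n$. By Lemma \ref{lem:entropy} and \eqref{eq:fano},
\begin{equation}
H(Q(Y^1))\ge NH_2(q)-NH_2(6\beta)\ge N\big(\Psi(W_h(t))-\epsilon/2\big).
\label{eq:rate}
\end{equation}

Next, we check the constraints. For large $N$ we have $\Pi_{nn}\ge\beta/2$. So $Y=2\delta\beta^{-3/2}Y^1$ satisfies $|Y_n|\ge\delta$ at every index, bad or not. The triangle inequality gives $\E\|Y^1\|^2\le\rho^2N$. As $Y\in\ran\Pi$, it is produced by an input with
\[
\E\|X\|^2\le\frac2t\cdot\frac{4\delta^2}{\beta^3}\,\rho^2N=NP.
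\]
Since $S=Q(Y^1)$, \eqref{eq:rate} proves the lower bound for $C_\delta(P)$.

For the noisy model, choose $c_0>0$ so that $H_2(p_0)\le\epsilon/2$, where $p_0$ is the probability that a standard Gaussian variable exceeds $c_0$. Use the same input with $\delta=c_0\sigma$. Each sign is received in error with probability at most $p_0$. By \eqref{eq:fano},
\[
I(X;Q(Y+Z))\ge I(S;Q(Y+Z))\ge H(S)-N\epsilon/2.
\]
This proves the lower bound for $\tilde C_\sigma(P)$, with constant $c_0^2\kappa$.

\section{Random Submatrices of a Band Projection}
\label{sec:sub}
It remains to prove Lemma \ref{lem:sub}. Random submatrices of this kind appear in work on erasures \cite{Tulino}\cite{Haikin}. Their limiting spectrum depends on the shape of $E$, and we need a bound that holds for all shapes, so we give a complete proof. We first prove a zero-one law on torsion-free groups. We then show that a sequence of increasingly bad sets $E$ would have a limit violating that law. The use of the influence of one sample on the recovery of another follows the analysis of erasure codes in \cite{Kudekar}. The double transitivity assumed there is not available here.

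\subsection{Notation}
Let $\Gamma$ be a countable abelian group, and let $|\cdot|$ be the Haar probability measure on its dual $\hat\Gamma$. For measurable $E\subseteq\hat\Gamma$, let $\cH_E$ be the space of complex sequences in $\ell^2(\Gamma)$ whose transform vanishes outside $E$. Let $\Pi_E$ be the projection onto $\cH_E$. Let $A\subseteq\Gamma$ be Bernoulli($q$), with $0<q<1$, and let $D_A$ be multiplication by its indicator.

A uniformly bounded measurable family of operators $O(A)$ is {\em equivariant} if $O(A+j)_{n+j,m+j}=O(A)_{n,m}$. For such families put $\tau(O)=\E[O_{0,0}]$. Translating the summation index shows that $\tau(OO')=\tau(O'O)$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}
|\tau(O'OO'')|\le\|O'\|\,\|O''\|\,\tau(O^*O)^{1/2}.
\label{eq:holder}
\end{equation}
We have $\tau(\Pi_E)=|E|$ and $\tau(D_A\Pi_E)=q|E|$. For $d\ge1$, define
\[
T=D_A(I-\Pi_E)D_A,\qquad\tilde T=D_{A^c}\Pi_ED_{A^c},\qquad a_d=\tau(T^d),\qquad\tilde a_d=\tau(\tilde T^d).
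\]
Both operators are positive contractions, so $a_d$ and $\tilde a_d$ are nonincreasing in $d$.

The operator $O=D_A\Pi_ED_{A^c}$ satisfies $OO^*=T-T^2$, $O^*O=\tilde T-\tilde T^2$ and $TO=O\tilde T$. Hence
\[
a_d-a_{d+1}=\tau(T^{d-1}OO^*)=\tau(\tilde T^{d-1}O^*O)=\tilde a_d-\tilde a_{d+1}.
\]
Evaluating $a_1-\tilde a_1$, we obtain
\begin{equation}
a_d-\tilde a_d=q-|E|\qquad\text{for all }d\ge1.
\label{eq:index}
\end{equation}

\subsection{A zero-one law}
Let $\cD$ be the event that every $g\in\cH_E$ that vanishes on $A\setminus\{0\}$ also vanishes at $0$.

\begin{lemma}
\label{lem:01}
If $\Gamma$ is torsion-free, then $\P(\cD)\in\{0,1\}$ for every measurable $E$.
\end{lemma}
\begin{proof}
Let $V_E=\{g\in\cH_E:g=0\text{ on }A\}$. Its projection $\proj(V_E)$ is the strong limit of $\tilde T^d$, so it is measurable and equivariant. For $E'\subseteq E$, put $\Delta=\proj(V_E)-\proj(V_{E'})$. We first show that
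\begin{equation}
\tau(\Delta)\le|E\setminus E'|.
\label{eq:dim}
\end{equation}
The contraction $O=\Pi_{E\setminus E'}\Delta$ is injective on the range of $\Delta$. With $\phi_d(x)=1-(1-x)^d$, it follows that $\phi_d(O^*O)$ increases to $\Delta$. On the other hand, $\phi_d(OO^*)\preceq\Pi_{E\setminus E'}$. These two polynomials have the same trace $\tau$, which gives \eqref{eq:dim}.

Suppose that $0<\P(\cD)<1$. The event $\cD$ is increasing and does not depend on whether $0\in A$. If changing any one coordinate almost surely left it unchanged, it would be a tail event up to a null set, contrary to Kolmogorov's law. So there is $j\ne0$ for which the following event $\mathcal G$ has positive probability: $0,j\notin A$, and $\cD$ fails for $A$ but holds for $A\cup\{j\}$.

On $\mathcal G$, some $g\in V_E$ has $g_0\ne0$, so $\proj(V_E)_{0,0}>0$. Moreover, $g_j=0$ implies $g_0=0$ for $g\in V_E$. So there is a number $c=c(A)$ with $g_0=cg_j$ for all $g\in V_E$.

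Let $\chi\in\hat\Gamma$ be a character with $\chi(j)\ne1$. Let $E_\chi$ be the translate of $E$ for which $\cH_{E_\chi}=\{g:\chi g\in\cH_E\}$, and take $E'=E\cap E_\chi$. If $g\in V_{E'}$, then both $g$ and $\chi g$ lie in $V_E$. On $\mathcal G$, this gives $g_0=cg_j=c\chi(j)g_j$, and hence $g_0=0$. So $\proj(V_{E'})_{0,0}=0$ on $\mathcal G$, and \eqref{eq:dim} yields
\[
0<\E\big[\mathbf 1_{\mathcal G}\proj(V_E)_{0,0}\big]\le|E\setminus E_\chi|.
\]
The middle term does not depend on $\chi$, and the last term tends to zero as $\chi$ tends to the identity. Thus $\chi(j)=1$ on a neighborhood of the identity. The subgroup $\{\chi:\chi(j)=1\}$ of the compact group $\hat\Gamma$ is then open, so it has a finite index $m$. Every character equals 1 at $mj$, so $mj=0$. This is impossible in a torsion-free group.
\end{proof}

\subsection{Dependence on few samples}
The next lemma uses hypercontractivity as in the junta theorems of \cite{Friedgut}\cite{DFKO}. We need the following standard consequence of it \cite[Ch.~10]{ODonnell}: a polynomial $F$ of degree at most $d$ in independent Bernoulli($q$) variables satisfies $\|F\|_2\le c\|F\|_1$, where $c$ depends only on $d$ and $q$.

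\begin{lemma}
\label{lem:junta}
Let $\Gamma=\Z$. For every $E$, every matrix entry $F(A)$ of $T^d$ or $\tilde T^d$, and every integer $\ell\ge1$, there is a set $J$ of $\ell$ integers with
\[
\E\big|F-\E[F\,|\,A\cap J]\big|^2\le c(d,q)/\ell,
\]
where $c(d,q)$ depends only on $d$ and $q$.
\end{lemma}
\begin{proof}
By symmetry, consider $F=(T^d)_{n,m}$. Write $\Pi'=I-\Pi_E$ and $\partial_jF=F(A\cup\{j\})-F(A\setminus\{j\})$. Changing the $d+1$ factors $D_A$ in $T^d$ one at a time gives
\[
\partial_jF=\sum_{k=0}^d\big[(D_{A\cup\{j\}}\Pi')^k\big]_{n,j}\,\big[(\Pi'D_{A\setminus\{j\}})^{d-k}\big]_{j,m}.
\]
The law of $A\cup\{j\}$ is that of $A$ conditioned on $j\in A$. So the mean square of the first factor is at most $q^{-1}\E|[(D_A\Pi')^k]_{n,j}|^2$, and the sum of these bounds over $j$ is at most $1/q$. For the second factor, the corresponding sum is at most $1/(1-q)$. By the Cauchy--Schwarz inequality,
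\[
\sum_j\|\partial_jF\|_1\le\frac{d+1}{\sqrt{q(1-q)}}.
\]
Truncating $A$ to growing finite intervals shows that $\partial_jF$ is a bounded pointwise limit of polynomials of degree at most $d$. Applying the norm comparison to real and imaginary parts gives $\sum_j\|\partial_jF\|_2\le c'$, where $c'$ depends only on $d$ and $q$. Let $J$ index the $\ell$ largest terms. Every other term is at most $c'/\ell$, so $\sum_{j\notin J}\|\partial_jF\|_2^2\le c'^2/\ell$. The Efron--Stein inequality, applied given $A\cap J$, completes the proof.
\end{proof}

\subsection{Uniformity in the band}
\begin{lemma}
\label{lem:uniform}
Let $\Gamma=\Z$, and let $\omega_d$ be the supremum of $\min(a_d,\tilde a_d)$ over all measurable $E$ and all $q\in(0,1)$. Then $\omega_d\to0$ as $d\to\infty$.
\end{lemma}
\begin{proof}
Suppose not. By monotonicity in $d$, there are $\alpha>0$ and pairs $(E_k,q_k)$ for which $a_d,\tilde a_d\ge\alpha$ whenever $d\le k$. Taking $d=1$ shows that $\alpha\le q_k\le1-\alpha$. Pass to a subsequence with $q_k\to q$. Couple the Bernoulli sets through i.i.d.\ uniform variables. Then \eqref{eq:holder} shows that replacing $q_k$ by $q$ changes $a_d$ and $\tilde a_d$ by at most $(d+1)|q_k-q|^{1/2}$. So, along a further subsequence,
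\begin{equation}
a_d^\infty=\lim_ka_d(E_k,q)\ge\alpha,\qquad\tilde a_d^\infty=\lim_k\tilde a_d(E_k,q)\ge\alpha\qquad\text{for all }d.
\label{eq:bad}
\end{equation}
Write $T_k(\cdot)$ and $\tilde T_k(\cdot)$ for the operators built from $E_k$. From now on, all random sets are Bernoulli($q$).

\smallskip
\noindent{\em Step 1: A limit group.} There is a countable group $\Gamma_0$ of integer sequences with the following property. Take any $(n_k),(m_k)\in\Gamma_0$, any $d$ and $\ell$, and either of the families $T_k^d$ and $\tilde T_k^d$. Then there are $\ell$ members of $\Gamma_0$ whose $k$th terms form, for each $k$, a set $J$ as in Lemma \ref{lem:junta} for the entry $(n_k,m_k)$. To construct $\Gamma_0$, start from the zero sequence, adjoin the countably many sequences required, and take the generated group. Repeat this countably many times and take the union.

By a diagonal argument, pass to a subsequence along which each member of $\Gamma_0$ is eventually zero or eventually nonzero. Let $\Gamma$ now denote the quotient of $\Gamma_0$ by the eventually zero sequences. It is countable and torsion-free. Fix a representative $(n_k)$ for each $n\in\Gamma$, with $0$ represented by the zero sequence. On any finite subset of $\Gamma$, the map $n\mapsto n_k$ is injective and respects sums for all large $k$.

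\smallskip
\noindent{\em Step 2: Limits of the entries.} Choose finite sets $I_k\subseteq\Gamma$ on which $n\mapsto n_k$ is injective, such that each $n$ lies in $I_k$ for all large $k$. Let $A\subseteq\Gamma$ and $\Xi\subseteq\Z$ be independent. Define $A_{(k)}\subseteq\Z$ as follows. For $n\in I_k$, it contains $n_k$ exactly when $n\in A$. At all other integers it agrees with $\Xi$. Then $A_{(k)}$ is Bernoulli($q$).

Fix $d$ and $n,m\in\Gamma$, and let $F_k=[T_k(A_{(k)})^d]_{n_k,m_k}$. For each $\ell$, Step 1 gives one finite set $J\subseteq\Gamma$ such that, for all large $k$, the variable $F_k$ is within $\sqrt{c(d,q)/\ell}$ in $L^2$ of a function of $A\cap J$ bounded by 1. These functions form a compact set. So $(F_k)$ is relatively compact in $L^2$, and its limit points depend on $A$ alone. After another diagonal argument, we have $L^2$ limits
\[
[T_k(A_{(k)})^d]_{n_k,m_k}\to G_d(A)_{n,m},\qquad[\tilde T_k(A_{(k)})^d]_{n_k,m_k}\to\tilde G_d(A)_{n,m}
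\]
for all $d$, $n$ and $m$.

Almost surely, the columns of $G_d(A)$ and $\tilde G_d(A)$ have norm at most 1, and they are supported in $A$ and $A^c$, respectively. Both kernels are almost surely equivariant. Indeed, $G_d(\cdot)_{n,m}$ is determined by the numbers $\E[G_d(A)_{n,m}\mathbf 1\{J\subseteq A\}]$ for finite $J$. These numbers are unchanged when $n$, $m$ and $J$ are translated together, because this is true of their approximations for all large $k$. The same applies to $\tilde G_d$. Let $y^d(A)$ and $g^d(A)$ be the columns of $G_d(A)$ and $\tilde G_d(A)$ with index $0$.

\smallskip
\noindent{\em Step 3: Near orthogonality.} On $\Z$, for any band $E$ and any sampling set,
\[
T^d\Pi_ET^d=T^{2d}-T^{2d+1}\preceq\frac{I}{2d},\qquad\tilde T^d(I-\Pi_E)\tilde T^d=\tilde T^{2d}-\tilde T^{2d+1}\preceq\frac I{2d}.
\]
Split an inner product into its parts in $\cH_E$ and $\cH_E^\perp$. It follows that a column of $T^d$ and a column of $\tilde T^d$ have inner product at most $\sqrt{2/d}$ in magnitude, even when the two operators use different sampling sets.

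To pass this to the limit, we reduce it to a finite sum. Let $A'\subseteq\Gamma$ be independent of $(A,\Xi)$. For finite $J\subseteq\Gamma$, let $A^J$ agree with $A'$ on $J$ and with $A$ elsewhere. Build $(A^J)_{(k)}$ with the same $\Xi$, so that it agrees with $A_{(k)}$ outside $\{n_k:n\in J\}$. The supports of a column of $T_k(A_{(k)})^d$ and a column of $\tilde T_k((A^J)_{(k)})^d$ can meet only in that finite set. Letting $k\to\infty$, we get, almost surely for every $m\in\Gamma$,
\begin{equation}
\Big|\sum_{n\in J}G_d(A)_{n,0}\,\overline{\tilde G_d(A^J)_{n,m}}\Big|\le\sqrt{2/d}.
\label{eq:finite}
\end{equation}
The terms with $n\notin J$ vanish, so the sum may be taken over all of $\Gamma$.

Now let $J$ increase to $\Gamma$. For every square-integrable $\ell^2(\Gamma)$-valued function $F$, we have $F(A^J)\to F(A')$ in $L^2$. This is clear when $F$ depends on finitely many coordinates, and it follows in general because each $A^J$ has the law of $A'$. So the bound on the full sum in \eqref{eq:finite} holds with $A'$ in place of $A^J$. Let $U_m$ denote translation by $m$. Column $m$ of $\tilde G_d(A')$ is $U_mg^d(A'-m)$, and $(A,A'-m)$ has the law of $(A,A')$. Hence, almost surely,
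\begin{equation}
|\langle y^d(A),U_mg^d(A')\rangle|\le\sqrt{2/d}\qquad\text{for all }m\in\Gamma.
\label{eq:orth}
\end{equation}

\smallskip
\noindent{\em Step 4: The contradiction.} Taking limits over finite sets of coordinates gives
\[
\E\|y^d-y^{d'}\|^2\le\lim_k\tau\big((T_k^d-T_k^{d'})^2\big)=a^\infty_{2d}-2a^\infty_{d+d'}+a^\infty_{2d'}.
\]
The sequence $a_d^\infty$ is monotone and bounded, so $y^d$ converges in mean square to some $y$. In the same way, $g^d$ converges to some $g$. The vector $y(A)$ is supported in $A$, and $g(A)$ is supported in $A^c$. Since $\E y^d_0=a_d^\infty$ and $\E g^d_0=\tilde a_d^\infty$, \eqref{eq:bad} gives $\E y_0\ge\alpha$ and $\E g_0\ge\alpha$.

By \eqref{eq:orth}, $y(A)$ is almost surely orthogonal to all translates of $g(A')$. So the product of their Fourier transforms vanishes almost everywhere on $\hat\Gamma$. Since $A$ and $A'$ are independent, Fubini's theorem gives $\E|\hat y|^2\cdot\E|\hat g|^2=0$ almost everywhere. Let $E_\infty=\{\E|\hat g|^2>0\}$, which is a nonrandom subset of $\hat\Gamma$. Almost surely, $g(A)\in\cH_{E_\infty}$ and $y(A)\perp\cH_{E_\infty}$.

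Consider the event $\cD$ for $E_\infty$. It fails when $g_0(A)\ne0$. It holds when $y_0(A)\ne0$, because any $v\in\cH_{E_\infty}$ vanishing on $A\setminus\{0\}$ satisfies $0=\langle v,y(A)\rangle=v_0\overline{y_0(A)}$. Both cases have positive probability, which contradicts Lemma \ref{lem:01}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
Since $q\le|E|$, \eqref{eq:index} gives $a_d\le\tilde a_d$ on $\Z$, and hence $a_d\le\omega_d$. For fixed $E$ and $d$, we claim that
\begin{equation}
\frac1N\,\E\trace(I-\Pi_{AA})^d\to a_d\qquad\text{as }N\to\infty.
\label{eq:moments}
\end{equation}
Replace the frequency response $\mathbf 1_E$ on both sides by one of its Fej\'er means $\varphi$, which is a trigonometric polynomial with values in $[0,1]$. The matrices become banded, so the two sides are equal for large $N$. By \eqref{eq:holder}, the replacement changes the right side by at most $d\|\mathbf 1_E-\varphi\|_2$. It changes the left side by at most the same expression with the norm computed on the grid $2\pi k/N$. That norm converges to $\|\mathbf 1_E-\varphi\|_2$, since $E$ is a finite union of arcs. As $\|\mathbf 1_E-\varphi\|_2$ can be made arbitrarily small, \eqref{eq:moments} follows.

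For $0\le x\le1$, the inequality $1\le(1-x)^d+dx$ gives $\eta/(x+\eta)\le(1-x)^d+d\eta$. So the lemma holds with $\omega(\eta)=\inf_d(\omega_d+d\eta)$, which tends to zero by Lemma \ref{lem:uniform}.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Examples}
\label{sec:examples}
\noindent{\em Stopbands}: If $f$ is nonzero on exactly a quarter of the band, the capacity tends to $H_2(1/4)\approx0.811$ at high power, however that quarter is arranged. For comparison, the rank bound of \cite{MoHeath} is $0.25$, and the noiseless low-pass scheme of \cite{Shamai} gives $\frac14\log_25\approx0.580$. For half of the band, the three values are $1$, $0.5$ and $0.792$.

\smallskip
\noindent{\em Cascades}: Let $h$ have finitely many taps and nonconstant gain, so that $W_h$ is continuous. Use $m$ copies of $h$ in series, at power $P=p^m$ with $p>0$. The arguments of $\Psi$ in \eqref{eq:main} become $W_h\big((\kappa^{\pm1}\delta^2)^{1/m}/p\big)$. Because $\kappa$ does not depend on $m$, the capacity tends to exactly $\Psi(W_h(1/p))$ as $m\to\infty$.

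For $h=(1,1)/\sqrt2$, the gain of the cascade is $(1+\cos\lambda)^m$, and its median is 1. So the fixed power $\kappa\delta^2$ gives $1-\epsilon$ bits for every $m$. By the power formula in \cite{GTM}, zero-forcing with a nondegenerate two-state Markov input needs infinite power already for $m=1$.

\smallskip
\noindent{\em Singular values alone are not enough}: For even $N$, consider the circulant channel $Y_n=(X_n+X_{n+N/2})/2$, whose delay grows with $N$. Half of its singular values equal 1. Yet $Y_n=Y_{n+N/2}$, so $H(S)\le N/2$ at any power. Thus it matters in Theorem \ref{thm:main} that $h$ is fixed before $N\to\infty$. The obstruction here is the element $N/2$ of order two, which is the kind of element excluded in Lemma \ref{lem:01}.

\smallskip
\noindent{\em The loss of $\epsilon$ bits is necessary}: Let $f$ consist of two triangles of height 1 and half-width $b$, centered at $\pm\lambda_0$, where $\lambda_0/\pi\in(0,1)$ is irrational. The taps are absolutely summable. We claim that for each $P$, the approximate model has no admissible input once $b$ is small enough.

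Otherwise, along a sequence $b\to0$, there are periodic outputs $y$ with $|y_n|\ge\delta$ and mean square at most $P$. The sequence $e_n=y_{n+1}-2y_n\cos\lambda_0+y_{n-1}$ has mean square at most $4b^2P$. Hence some shift of $y$ satisfies
\[
\sum_{n\in\Z}2^{-|n|}\big(y_n^2+e_n^2/b^2\big)\le15P.
\]
A subsequence of these shifts converges pointwise to a sequence $c\cos(\lambda_0n+\vartheta)$ whose magnitude is always at least $\delta$. This is impossible for irrational $\lambda_0/\pi$. Taking $P=2\kappa\delta^2$ shows that the lower bound in \eqref{eq:main} fails with $\epsilon=0$ for every $\kappa$.

With $\lambda_0=\pi/2$, the gain has the same distribution, but the output $\delta(1,1,-1,-1,\dots)$ needs only power $\delta^2$ when $4$ divides $N$. So the minimum admissible power studied in \cite{GTM} is not determined by $W_h$, even up to a constant factor.

\section{Concluding Remarks}
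\label{sec:remarks}
For real channels with absolutely summable taps, the distribution of the gain determines the 1-bit capacity up to $\epsilon$ bits and a power factor $\kappa(\epsilon)$, in both the approximate and the noisy model. The only non-quantitative step is Lemma \ref{lem:uniform}, and any rate of decay for $\omega_d$ would give an explicit $\kappa$ through \eqref{eq:param}. Our bounds do not control the power needed for exactly one bit in the approximate model. It remains open whether that power is at most a universal multiple of $\delta^2$ divided by some fixed quantile of the gain.

\end{document}
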